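# Approximating the Pareto Front of a Monotone Submodular Function Requires Ω(n ln P) Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many value queries are needed to maximize a monotone submodular function on $n$ elements under many cardinality constraints at once. Biased Pareto optimization comes within any fixed distance of the ratio $1-1/e$ in $O(n)$ queries for one budget, and in $O(n\ln P)$ queries for all budgets below $P$. We prove that the factor $\ln P$ is necessary, for every randomized algorithm and every constant approximation ratio. More generally, the cost of a set of budgets is $n$ times the number of dyadic scales that it meets, up to constant factors, once that number exceeds a constant. The same bound holds if only the optimal values have to be estimated. The construction also shows that every constant-factor approximation for min-sum submodular cover requires $\Omega(n\ln n)$ queries.

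## 1 Introduction

Let $U$ be a ground set of size $n$. A function $f:2^U\to\mathbb R_{\ge0}$ is monotone submodular if the marginal gains $f(X\cup\{u\})-f(X)$, for $u\notin X$, are nonnegative and do not increase as $X$ grows. Throughout, $f(\emptyset)=0$ and $\mathrm{OPT}_\kappa=\max_{|X|\le\kappa}f(X)$. In applications such as data summarization and sensor placement, the budget $\kappa$ is often chosen only after the trade-off between size and value has been seen. This leads to the following problem.

**Problem 1 (Pareto Front Problem (PF)).** *Given a monotone submodular $f$ and a set of budgets $\mathcal K\subseteq\{1,\dots,n\}$, return for each $\kappa\in\mathcal K$ a set $X_\kappa$ of size at most $\kappa$. An algorithm has ratio $\alpha$ if $\mathbb E[f(X_\kappa)]\ge\alpha\,\mathrm{OPT}_\kappa$ for every $f$ and every $\kappa\in\mathcal K$.*

Access to $f$ is through a value oracle. An algorithm *uses $Q$ queries* if its expected number of queries is at most $Q$ on every $f$. Queries may be adaptive and of any size, and other computation is free.

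For a single budget, the stochastic greedy algorithm has ratio $1-1/e-\epsilon$ and uses $O(n\ln(1/\epsilon))$ queries [Mirzasoleiman et al., 2015]. Pareto optimization algorithms [Friedrich and Neumann, 2014; Qian et al., 2015] instead maintain a pool of solutions that serves all of $\mathcal K=\{1,\dots,P-1\}$. Crawford [2019] introduced Biased Pareto Optimization (BPO), which achieves ratio $1-1/e-O(\epsilon)$ for all these budgets in $O(n\ln(P)\ln(1/\epsilon))$ queries. The variant $\kappa$-BPO in the same paper drops the factor $\ln P$, but its guarantee covers only one budget.

Can one algorithm have both advantages? There is reason to hope so: all budgets share the same objective, and the prefixes of a single greedy ordering serve every one of them. We show that the answer is no, even for an arbitrarily small constant ratio.

### 1.1 Contributions

Let $\sigma(\mathcal K)$ be the number of distinct values of $\lfloor\log_2\kappa\rfloor$ for $\kappa\in\mathcal K$. These values are called the *scales* of $\mathcal K$. For $\mathcal K=\{1,\dots,P-1\}$ there are $\lceil\log_2P\rceil$ scales.

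Theorem 1 shows that, for every constant ratio $\alpha$, PF requires $\Omega(n\sigma(\mathcal K))$ queries once $\sigma(\mathcal K)$ exceeds a constant depending on $\alpha$. For $\alpha<1-1/e$, this matches running stochastic greedy separately on each scale. Three consequences follow.

- The query complexity of the front below $P$ is $\Theta(n\ln P)$. Hence the bound for BPO is optimal in $n$ and $P$ among all algorithms, evolutionary or not.
- Finding an ordering of $U$ whose prefixes are all constant-factor approximations requires $\Omega(n\ln n)$ queries. The threshold greedy algorithm [Badanidiyuru and Vondrák, 2014] is therefore optimal for this task.
- An algorithm that uses $O(n)$ queries has ratio at most $(\ln P)^{-1/3+o(1)}$ on the front below $P$.

Theorem 2 shows that $\Omega(n\sigma(\mathcal K))$ queries are needed even to estimate the numbers $\mathrm{OPT}_\kappa$ within a constant factor. Theorem 3 gives a tight $\Omega(n\ln n)$ bound for min-sum submodular cover, a problem with a single objective value.

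All three theorems hold even for functions with integer values at most $n^5$ (Section 4.2). The matching upper bounds follow from known algorithms and are recorded in Section 4.3.

### 1.2 Additional Related Work

For one budget $\kappa$ and any constant ratio, Kuhnle [2021] and Li et al. [2022] proved a lower bound of $\Omega(n/\kappa)$. Li et al. also proved $\Omega(n/\ln n)$ for $\kappa=\Theta(n)$. The closest work is that of Peng and Rubinstein [2025], who proved a lower bound of $n/\mathrm{polylog}(n)$ for all $\kappa=o(n)$, both for finding a solution and for estimating its value. There are only $O(\ln n)$ scales, so adding up bounds that lose a factor $\ln n$ cannot give anything superlinear.

Superlinear bounds are known at or above the ratio $1-1/e$. Beating it by a constant takes superpolynomially many queries [Nemhauser and Wolsey, 1978], and attaining it deterministically takes $\Omega(n^{4/3})$ [Jiang et al., 2026]. Algorithms for several budgets have been studied by Roostapour et al. [2019], Kuhnle [2026], Vombatkere and Terzi [2026], and Wigney and Neumann [2026]. We know of no earlier superlinear lower bound for PF at a constant ratio below $1-1/e$.

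Our proofs reduce to locating large coordinates of a noisy vector by adaptive linear measurements. Under Gaussian noise this problem was studied by Arias-Castro et al. [2013] and Price and Woodruff [2013]. Here the noise has to be bounded, to keep $f$ monotone. For bounded noise, Price and Woodruff use a direct sum theorem in communication complexity, building on the Hellinger distance method of Bar-Yossef et al. [2004]. That route loses a logarithm in converting bits to measurements. Lemma 3 avoids the loss by bounding the Hellinger distance of real-valued transcripts directly.

Three further ingredients have precedents. Averaging leverage scores is a familiar argument for a fixed sketching matrix; see, for example, Cohen and Stemmer [2026]. Lemma 1 uses the fact that the minimum of two submodular functions with a monotone difference is submodular [Lovász, 1983]. Truncating the planted elements in order to pass from search to estimation is in the spirit of Peng and Rubinstein [2025].

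## 2 Hard Instances and Theoretical Results

Section 2.1 introduces the hard instances and proves the lower bound for PF. Section 2.2 adapts them to estimation, and Section 2.3 adapts them to min-sum submodular cover. The lemmas are proven in the appendix.

**Definitions and Notation.**

(i) For an integer $r\ge1$, $\varphi_r$ is the probability density proportional to $\sin^{2r}(\pi x)$ on $[0,1]$ and zero elsewhere.

(ii) For a vector $w$ indexed by $\{1,\dots,L\}\times U$, write $w_j(X)=\sum_{u\in X}w_{j,u}$.

(iii) A *measurement* of a vector returns the exact sum of a chosen subset of its coordinates.

(iv) Given an integer $B\ge4$, a *layer* is a submodular function $g$ with $g(\emptyset)=0$ whose marginal gains all lie in $[1,B]$. We always set $D=800B^2$.

### 2.1 The Pareto Front Problem (PF)

#### 2.1.1 Description of the Instances

Fix positive integers $\kappa_1,\dots,\kappa_L$ with
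$$\kappa_{j+1}\ge D\kappa_j\quad(j<L),\qquad D\kappa_L\le n. \tag{1}$$
In particular, $\sum_j\kappa_j\le2n/D$. Fix also slopes $\tau_1,\dots,\tau_L>0$ and $\tau_{L+1}=0$ with $\tau_{j+1}\le\tau_j/(2B)$. Define
$$s_j=B\kappa_j,\qquad b_1=0,\qquad b_{j+1}=b_j+(\tau_j-\tau_{j+1})s_j .$$
Given layers $g_1,\dots,g_L$, put $g_{L+1}(X)=|X|$. The *stack* of these layers is
$$f(X)=\min_{1\le j\le L+1}F_j(X),\qquad\text{where } F_j(X)=b_j+\tau_jg_j(X).$$
If every layer equals $|X|$, the stack is a concave piecewise linear function of $|X|$ with breakpoints $s_j$. The *level* of a set $X$ is the least $j\le L$ with $|X|<2s_j$, or $L+1$ if there is no such $j$.

The layers are random, with parameters $r$, $\delta\in(0,1]$ and $h_1,\dots,h_L\in(0,n/2]$. Each $u\in U$ is placed in the *hidden set* $H_j$ with probability $h_j/n$, and each $z_{j,u}$ is drawn from $\varphi_r$. All these choices are independent. Let
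$$C=(B-2)/\delta,\qquad w_{j,u}=z_{j,u}+C\cdot\mathbf 1[u\in H_j],$$
and
$$g_j(X)=|X|+\delta w_j(X)=|X|+\delta z_j(X)+(B-2)|X\cap H_j|. \tag{2}$$
In layer $j$, the elements of $H_j$ have weight in $[B-1,B]$ and all others have weight in $[1,2]$. The algorithm knows every parameter, but not $w$.

#### 2.1.2 Analysis of the Instances for PF

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\alpha\in(0,1]$ and $\sigma(\mathcal K)\ge\ln(2/\alpha)/c$. If a randomized algorithm for PF has ratio $\alpha$ and uses $Q$ queries, then*
$$Q\ \ge\ \frac{c\,\alpha^3}{\ln^2(2/\alpha)}\;n\,\sigma(\mathcal K).$$

**Overview of Proof of Theorem 1.** A good solution for the budget $\kappa_j$ must contain a constant fraction of $H_j$. The value of a queried set depends on at most two layers, and the size of the set determines which two. An algorithm for PF therefore locates a constant fraction of every hidden set with two measurements of $w$ per query. The vector $w$ has $nL$ coordinates, and the noise forces the number of measurements to be linear in this dimension.

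*Proof.* The first lemma gives the structure of a stack.

**Lemma 1.** *The stack $f$ of any layers is monotone submodular, and $f(\emptyset)=0$. If $X$ has level $j\le L$, then $f(X)=\min\{F_j(X),F_{j+1}(X)\}$. If $X$ has level $L+1$, then $f(X)=b_{L+1}$.*

For the layers (2), a query $X$ of level $j\le L$ can thus be answered by measuring $w_j(X)$ and, if $j<L$, also $w_{j+1}(X)$. An algorithm that uses $Q$ queries is simulated with at most $2Q$ measurements in expectation. The second lemma limits what these measurements can achieve.

**Lemma 2.** *Let $\gamma\in(0,1]$ and $r=\lceil\log_2(64/\gamma)\rceil$. Suppose that a randomized adaptive procedure takes $m$ measurements of $w$ in expectation and returns sets $X_1,\dots,X_L\subseteq U$ with*
$$\sum_j|X_j|\le\frac{\gamma n}{16}\qquad\text{and}\qquad\sum_j\frac{\mathbb E|X_j\cap H_j|}{h_j}\ge\gamma L .$$
*Then $m\ge\gamma nL/(1280\,rC^2)$.*

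Set $B=\lceil18/\alpha\rceil$ and $a=\lceil\log_2D\rceil+1=O(\ln(2/\alpha))$. For small enough $c$, we have $\sigma(\mathcal K)>a$. List one budget from each scale of $\mathcal K$ in increasing order, and keep those in positions $1,a+1,2a+1,\dots$. Consecutive kept budgets differ by a factor of at least $2^{a-1}\ge D$. Discarding the last one leaves budgets $\kappa_1,\dots,\kappa_L\in\mathcal K$ that satisfy (1), with
$$L=\lceil\sigma(\mathcal K)/a\rceil-1\ge\sigma(\mathcal K)/(2a). \tag{3}$$

Take $\tau_j=(2B)^{1-j}$ and $h_j=\kappa_j$ for $j\le L$. Take $\delta=1$, $\gamma=\alpha/4$, and $r$ as in Lemma 2. Then
$$b_j\le\tau_j\kappa_j\qquad(j\le L). \tag{4}$$
Indeed $b_1=0$, and inductively $b_{j+1}\le(B+1)\tau_j\kappa_j\le\tau_{j+1}\kappa_{j+1}$ for $j<L$.

Let $X_j$ be the set returned for the budget $\kappa_j$. By (2) and (4),
$$f(X_j)\le F_j(X_j)\le\tau_j\big(3\kappa_j+B|X_j\cap H_j|\big). \tag{5}$$

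Let $E_j$ be the event $|H_j|\ge\kappa_j$. The mean of a binomial distribution is a median whenever it is an integer [Kaas and Buhrman, 1980], so $\Pr(E_j)\ge1/2$. On $E_j$, choose $O\subseteq H_j$ of size $\kappa_j$. This set has level $j$, and
$$F_j(O)\ge(B-1)\tau_j\kappa_j,\qquad F_{j+1}(O)\ge b_{j+1}\ge\Big(1-\frac1{2B}\Big)\tau_jB\kappa_j .$$
Lemma 1 gives
$$\mathrm{OPT}_{\kappa_j}\ge(B-1)\tau_j\kappa_j\qquad\text{on }E_j. \tag{6}$$

Now average the guarantee of the algorithm over the random instance. By (5), (6) and $\alpha B\ge18$,
$$3+B\,\frac{\mathbb E|X_j\cap H_j|}{\kappa_j}\ \ge\ \frac{\alpha(B-1)}2\ \ge\ \frac{\alpha B}4+4 . \tag{7}$$
Hence $\mathbb E|X_j\cap H_j|\ge\gamma h_j$ for every $j$. Also $\sum_j|X_j|\le2n/D\le\gamma n/16$. Lemma 2 applies with $C\le B$ and yields
$$2Q\ge\frac{\gamma nL}{1280\,rB^2}.$$
The theorem follows from (3), $B=O(1/\alpha)$ and $r=O(\ln(2/\alpha))$. ∎

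### 2.2 Estimating the Pareto Front

To choose a budget, it may be enough to know the curve $\kappa\mapsto\mathrm{OPT}_\kappa$ without any solutions. An algorithm *estimates the front with ratio $\alpha$* if it returns numbers $V_\kappa$ such that, for every $f$ and each $\kappa\in\mathcal K$,
$$\Pr\big(\alpha\,\mathrm{OPT}_\kappa\le V_\kappa\le\mathrm{OPT}_\kappa\big)\ge2/3 .$$
The estimates need not all be correct at the same time.

#### 2.2.1 Description of the Instances

Keep $B$, $\kappa_j$, $\tau_j$ and $h_j$ from the proof of Theorem 1. Now take $\delta=1/(8B)$, $\gamma=1/(12B)$, and $r$ as in Lemma 2. Then $4B^2\le C\le8B^2$. Let $f$ be the stack of the layers (2). Let $f^{(j)}$ be the stack in which only $g_j$ is replaced, by the layer
$$g_j'(X)=|X|+\delta z_j(X)+(B-2)\min\{|X\cap H_j|,\ \kappa_j/B\}.$$

#### 2.2.2 Analysis of the Instances for Estimation

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\alpha\in(0,1]$ and $\sigma(\mathcal K)\ge\ln(2/\alpha)/c$. If a randomized algorithm estimates the front with ratio $\alpha$ and uses $Q$ queries, then*
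$$Q\ \ge\ \frac{c\,\alpha^5}{\ln^2(2/\alpha)}\;n\,\sigma(\mathcal K).$$

**Overview of Proof of Theorem 2.** The algorithm has to distinguish $f$ from each $f^{(j)}$. It can do so only by querying a small set that contains many elements of $H_j$. The noise is now weak enough that such a query can be recognized from its measurement, so Lemma 2 applies again.

*Proof.* Fix $j$ and an instance in $E_j$. Inequalities (4) and (6) do not depend on $\delta$ or $r$. By (6), a correct estimate for $f$ at the budget $\kappa_j$ is at least $\alpha(B-1)\tau_j\kappa_j\ge17\tau_j\kappa_j$. By (4), a correct estimate for $f^{(j)}$ is at most
$$b_j+3\tau_j\kappa_j\le4\tau_j\kappa_j. \tag{8}$$

Run the algorithm on $f$ and on $f^{(j)}$ with the same random bits. With probability at least $1/3$, both estimates are correct and therefore differ. In that case the run on $f$ queries a set $Y$ with $f(Y)\ne f^{(j)}(Y)$. By Lemma 1, $Y$ has level $j-1$ or $j$, and $|Y\cap H_j|>\kappa_j/B$.

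The simulation of the run on $f$ measures $w_j(X)$ for every query $X$ of level $j-1$ or $j$. Let $X_j$ maximize $w_j$ among these queries, or let $X_j=\emptyset$ if there are none. Then $|X_j|<2B\kappa_j$. Whenever a set $Y$ as above is queried,
$$C|X_j\cap H_j|\ \ge\ w_j(X_j)-|X_j|\ \ge\ w_j(Y)-2B\kappa_j\ \ge\ \frac{C\kappa_j}B-2B\kappa_j\ \ge\ \frac{C\kappa_j}{2B}.$$
This happens with probability at least $\Pr(E_j)/3\ge1/6$. Hence $\mathbb E|X_j\cap H_j|\ge\gamma h_j$.

All the sets $X_j$ come from the one run on $f$, and $\sum_j|X_j|\le4Bn/D\le\gamma n/16$. Lemma 2 gives
$$2Q\ge\frac{\gamma nL}{1280\,r\,(8B^2)^2},$$
and the theorem follows from (3). ∎

### 2.3 Min-Sum Submodular Cover

For an ordering of $U$, let $S_t$ be the set of its first $t$ elements. Min-sum submodular cover asks for an ordering that minimizes
$$\mathrm{cost}=\sum_{t=0}^{n-1}\big(f(U)-f(S_t)\big).$$
The greedy ordering is a 4-approximation [Feige et al., 2004; Streeter and Golovin, 2008].

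#### 2.3.1 Description of the Instances

Fix $\rho\ge1$. Let $B=\lceil1500\rho\rceil$, and assume $n\ge D^2$. Use the stack of the layers (2) with
$$L=\lfloor\log_Dn\rfloor-1,\qquad\kappa_j=D^j,\qquad h_j=8\kappa_j,\qquad\tau_j=s_j^{-2}\quad(j\le L).$$
Take $\delta=1$, $\gamma=1/32$, and $r$ as in Lemma 2.

#### 2.3.2 Analysis of the Instances for Min-Sum Submodular Cover

**Theorem 3.** *Fix $\rho\ge1$. Every randomized algorithm for min-sum submodular cover whose expected cost is at most $\rho$ times the optimum on every $f$ uses $\Omega(n\ln n)$ queries.*

**Overview of Proof of Theorem 3.** With these slopes, each layer contributes a constant to the cost of an uninformed ordering. Placing $H_j$ early reduces the contribution of layer $j$ to $O(1/B)$. An approximately optimal ordering must therefore find hidden elements in a constant fraction of the layers.

*Proof.* The set $U$ has level $L+1$, so $f(U)=b_{L+1}$. For $j\le L$, put
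$$G_j=b_{L+1}-b_j=\sum_{i=j}^L(\tau_i-\tau_{i+1})s_i .$$
Then $3/(4s_j)\le G_j\le2/s_j$, and
$$f(U)-f(X)=\max\Big\{0,\ \max_{j\le L}\big(G_j-g_j(X)/s_j^2\big)\Big\}. \tag{9}$$

We first bound the optimum. List $H_1$, then the unlisted elements of $H_2$, and so on, and finally the rest of $U$. Let $T_j$ be the least $t$ with $g_j(S_t)\ge2s_j$. The $j$-th term in (9) is at most $2/s_j$, and it is nonpositive for $t\ge T_j$. This ordering therefore costs at most $\sum_j2T_j/s_j$.

We always have $T_j\le2s_j$. If $|H_j|\ge4\kappa_j$, then $g_j(H_j)\ge2s_j$, and so $T_j\le|H_1|+\dots+|H_j|$. By Chebyshev's inequality, $\Pr(|H_j|<4\kappa_j)\le1/(2\kappa_j)$. Thus $\mathbb E[T_j]\le9\kappa_j+B\le10\kappa_j$, and the expected optimum is at most $20L/B$. The ordering returned by the algorithm consequently satisfies
$$\mathbb E[\mathrm{cost}]\le20\rho L/B\le L/64. \tag{10}$$

From now on $S_t$ refers to the returned ordering. Each $s_j$ is divisible by 16. Let $X_j=S_{s_j/8}$. For $s_j/16<t\le s_j/8$, equations (2) and (9) give
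$$f(U)-f(S_t)\ \ge\ \frac3{4s_j}-\frac{s_j/4+B|X_j\cap H_j|}{s_j^2}\ =\ \frac1{s_j}\Big(\frac12-\frac{|X_j\cap H_j|}{\kappa_j}\Big).$$
These ranges of $t$ are disjoint for different $j$, so
$$\mathrm{cost}\ge\frac1{16}\sum_j\Big(\frac12-\frac{|X_j\cap H_j|}{\kappa_j}\Big).$$
Together with (10), this shows $\sum_j\mathbb E|X_j\cap H_j|/h_j\ge L/32=\gamma L$. Also $\sum_j|X_j|\le Bn/(4D)\le\gamma n/16$. Lemma 2 now gives $Q=\Omega(nL/B^2)=\Omega(n\ln n)$. ∎

## 3 Conclusions

The factor $\ln P$ that separates BPO from $\kappa$-BPO is inherent in the problem. A single monotone submodular function can hide an independent search problem at each of $\Omega(\ln P)$ budgets, and each of these costs $\Omega(n)$ queries. The same obstacle applies to estimating the front, to approximately greedy orderings, and to min-sum submodular cover.

Two questions remain open. The dependence on $\alpha$ in Theorems 1 and 2 has not been shown to be tight. Also, stacks are not coverage functions in general, so the front of a coverage or facility location function might be cheaper to approximate.

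## References

- E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.
- A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.
- E. Cohen and U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.
- V. G. Crawford. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. arXiv:1908.01230, 2019. Also *IJCAI*, 2021.
- U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.
- T. Friedrich and F. Neumann. Maximizing submodular functions under matroid constraints by evolutionary algorithms. *PPSN*, 2014.
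- F. Happach, L. Hellerstein, and T. Lidbetter. A general framework for approximating min sum ordering problems. arXiv:2004.05954, 2020.
- Z. Jiang, S. Chen, H. Zhang, W. Yang, and S. Chen. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.
- R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.
- A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. *AISTATS*, 2021.
- A. Kuhnle. Submodular ground-set pruning: Monotone tightness and a non-monotone separation. arXiv:2605.04428, 2026.
- W. Li, M. Feldman, E. Kazemi, and A. Karbasi. Submodular maximization in clean linear time. *NeurIPS*, 2022.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. *AAAI*, 2015.
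- G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.
- B. Peng and A. Rubinstein. A near linear query lower bound for submodular maximization. *ICML*, 2025.
- E. Price and D. P. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.
- C. Qian, Y. Yu, and Z.-H. Zhou. Subset selection by Pareto optimization. *NeurIPS*, 2015.
- V. Roostapour, A. Neumann, F. Neumann, and T. Friedrich. Pareto optimization for subset selection with dynamic cost constraints. *AAAI*, 2019.
- M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.
- K. Vombatkere and E. Terzi. Approximate Pareto frontiers for submodular utility and cost tradeoffs. arXiv:2602.15964, 2026.
- L. Wigney and F. Neumann. Analysis of multitasking Pareto optimization for monotone submodular problems. arXiv:2604.15068, 2026.

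## 4 Appendix: Hard Instances and Theoretical Results

### 4.1 Lemmas Used for the Proofs of Theorems 1–3

**Proof of Lemma 1.** A minimum of monotone functions is monotone, and $f(\emptyset)=\min_jb_j=0$.

For submodularity, let $f(X)=F_i(X)$ and $f(Y)=F_j(Y)$, where without loss of generality $i\le j$. We claim that
$$F_i(X)-F_i(X\cap Y)\ge F_j(X\cup Y)-F_j(Y).$$
For $i=j$, this is the submodularity of $F_i$. For $i<j$, the left side is at least $\tau_i|X\setminus Y|$ and the right side is at most $B\tau_j|X\setminus Y|\le\tau_i|X\setminus Y|$. Hence
$$f(X)+f(Y)\ge F_i(X\cap Y)+F_j(X\cup Y)\ge f(X\cap Y)+f(X\cup Y).$$

Next, for $i\le L$,
$$F_i(X)-F_{i+1}(X)=\tau_i\big(g_i(X)-s_i\big)-\tau_{i+1}\big(g_{i+1}(X)-s_i\big).$$
Let $X$ have level $j$.

- If $i<j$, then $|X|\ge2s_i$. The difference is then at least $\tau_i|X|/2-\tau_{i+1}B|X|\ge0$.
- If $j<i\le L$, then $g_i(X)\le B|X|<2Bs_j\le s_i/2$. The difference is then at most $-\tau_is_i/2+\tau_{i+1}s_i\le0$.

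So the sequence $F_i(X)$ is nonincreasing up to index $j$ and nondecreasing from index $j+1$ on. This proves both formulas for $f(X)$. ∎

Lemma 2 is derived from the following statement about a single shifted coordinate. Procedures have measurable decision rules and never repeat a measurement, so they always stop. They are extended arbitrarily to answer sequences that cannot occur on their intended inputs. The $i$-th unit vector is denoted by $e_i$.

**Lemma 3.** *Let $z\in\mathbb R^N$ have independent coordinates with density $\varphi_r$, and let $C>0$. Consider a deterministic adaptive procedure that, on input $x\in\mathbb R^N$, takes $m(x)$ measurements and returns a set $X(x)\subseteq\{1,\dots,N\}$. Then*
$$\sum_{i=1}^N\Pr\big(i\in X(z+Ce_i)\big)\ \le\ 2\,\mathbb E|X(z)|+320\,rC^2\,\mathbb E[m(z)]+8\cdot2^{-r}N .$$

The idea is to replace the shift $Ce_i$ by a small shift $v$ that gives the same answers to all measurements taken. The vector $v$ depends on the transcript, so its first-order effect on the density is hard to control. Comparing the shifts $v$ and $-v$ cancels that effect.

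*Proof.* The comparison rests on the following inequality. Let $\Phi(x)=\prod_l\varphi_r(x_l)$.

**Claim 1.** *For $x\in(0,1)^N$ and $v\in\mathbb R^N$,*
$$\frac{\sqrt{\Phi(x+v)\Phi(x-v)}}{\Phi(x)}\ \ge\ 1-\pi^2r\sum_l\frac{v_l^2}{\sin^2(\pi x_l)} .$$

*Proof of Claim 1.* First let $N=1$. Suppose that both $x\pm v$ lie in $[0,1]$. Since $\sin(\pi(x+v))\sin(\pi(x-v))=\sin^2(\pi x)-\sin^2(\pi v)$, the left side equals
$$\Big(1-\frac{\sin^2(\pi v)}{\sin^2(\pi x)}\Big)^r,$$
with a base in $[0,1]$. Bernoulli's inequality and $|\sin(\pi v)|\le\pi|v|$ give the bound. Otherwise $|v|>\min\{x,1-x\}\ge\sin(\pi x)/\pi$, and the right side is negative.

For general $N$, use that $\prod_la_l\ge1-\sum_l\epsilon_l$ whenever $\epsilon_l\ge0$ and $a_l\ge\max\{0,1-\epsilon_l\}$. ∎

*Transcripts.* A measurement in the linear span of earlier ones can be omitted, because its answer is already known. The transcript on input $x$ is then a pair $(A,y)$, where $A$ is a 0/1 matrix with at most $m(x)$ linearly independent rows and $y=Ax$. There are finitely many possible matrices $A$. Let $\mathcal Y_A$ be the set of answer vectors on which the procedure asks exactly the rows of $A$, in order, and then stops. The transcript of $x$ is $(A,y)$ if and only if $Ax=y\in\mathcal Y_A$.

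For a fixed $A$, the vector $Az$ has density
$$p_A(y)=\det(AA^{\top})^{-1/2}\int_{\{x:\,Ax=y\}}\Phi(x)\,dx .$$
The integral uses Lebesgue measure on the affine subspace, and Lebesgue measure in dimension zero is a unit point mass. On the disjoint union of the sets $\mathcal Y_A$, the transcripts of $z$ and of $z+Ce_i$ therefore have the probability densities
$$q_0(A,y)=p_A(y),\qquad q_i(A,y)=p_A(y-CAe_i).$$
Likewise, $p_A(y+CAe_i)$ is the density of the transcript of $z-Ce_i$. Given that $z$ has transcript $(A,y)$, its conditional law $\nu$ has density proportional to $\Phi$ on $\{x:Ax=y\}$. Below, expectations of functions of the transcript are taken under $q_0$.

*Weights.* For each transcript, define
$$d_l=\mathbb E_{x\sim\nu}\big[\sin^{-2}(\pi x_l)\big]\ge1 .$$
We have $\int_0^1\sin^{2r}(\pi x)\,dx=4^{-r}\binom{2r}r\ge2^{-r}$. Jensen's inequality gives $\mathbb E[d_l^{\,r}]\le\mathbb E[\sin^{-2r}(\pi z_l)]\le2^r$. So $d_l$ is almost surely finite, and by Markov's inequality
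$$\Pr(d_l>4)\le2^{-r}. \tag{11}$$

*The replacement shift.* Fix a transcript with $p_A(y)>0$ and all $d_l$ finite. Let $W=\mathrm{diag}(\sqrt{d_1},\dots,\sqrt{d_N})$. Let $\Pi$ be the orthogonal projection onto the row space of $AW^{-1}$, and put $\lambda_i=\Pi_{ii}\ge0$. Then
$$\sum_i\lambda_i=\operatorname{rank}A\le m(z). \tag{12}$$
For a coordinate $i$, set $v=CW^{-1}\Pi We_i$. Since $AW^{-1}\Pi=AW^{-1}$,
$$Av=CAe_i,\qquad\sum_ld_lv_l^2=C^2\|\Pi We_i\|_2^2=C^2d_i\lambda_i .$$

Define $R_\pm=p_A(y\pm CAe_i)/p_A(y)$. Translation by $\pm v$ maps $\{Ax=y\}$ onto $\{Ax=y\pm CAe_i\}$, so
$$R_\pm\ge\mathbb E_{x\sim\nu}\big[\Phi(x\pm v)/\Phi(x)\big].$$
By the Cauchy–Schwarz inequality and Claim 1,
$$\sqrt{R_+R_-}\ \ge\ \mathbb E_{x\sim\nu}\left[\frac{\sqrt{\Phi(x+v)\Phi(x-v)}}{\Phi(x)}\right]\ \ge\ 1-\eta_i,$$
where $\eta_i=\min\{1,\ \pi^2rC^2d_i\lambda_i\}$. It follows that
$$\sqrt{R_+}+\sqrt{R_-}\ge2\sqrt{1-\eta_i}\ge2-2\eta_i. \tag{13}$$

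*Averaging over transcripts.* The numerator of $R_+$ is a probability density on transcripts. Hence $\mathbb E[R_+]\le1$, and so $\mathbb E\sqrt{R_+}\le1$. By (13),
$$\int\sqrt{q_0q_i}=\mathbb E\sqrt{R_-}\ge1-2\,\mathbb E[\eta_i].$$
Equivalently, $\int(\sqrt{q_i}-\sqrt{q_0})^2\le4\,\mathbb E[\eta_i]$. Integrate the pointwise bound $q_i\le2q_0+2(\sqrt{q_i}-\sqrt{q_0})^2$ over the transcripts whose output contains $i$. This gives
$$\Pr\big(i\in X(z+Ce_i)\big)\le2\Pr\big(i\in X(z)\big)+8\,\mathbb E[\eta_i].$$
Finally, $\eta_i\le4\pi^2rC^2\lambda_i+\mathbf 1[d_i>4]$. Summing over $i$ and applying (11), (12) and $32\pi^2<320$ proves the lemma. ∎

**Proof of Lemma 2.** Index the $N=nL$ coordinates by $i=(j,u)$. Write $H=\{(j,u):u\in H_j\}$ and $X(w)=\{(j,u):u\in X_j\}$, so that $w=z+C\mathbf 1_H$.

By independence, the law of $w$ given $i\in H$ equals the law of $w+Ce_i$ given $i\notin H$. Since $\Pr(i\notin H)\ge1/2$,
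$$\Pr\big(i\in X(w)\mid i\in H\big)\le2\Pr\big(i\in X(w+Ce_i)\big).$$

Condition on $H$ and on the random bits of the procedure. The map $x\mapsto X(x+C\mathbf 1_H)$ is then a deterministic procedure that measures $x$, so Lemma 3 applies to it. Averaging over the conditioning gives
$$\sum_i\Pr\big(i\in X(w)\mid i\in H\big)\ \le\ 4\,\mathbb E|X(w)|+640\,rC^2m+16\cdot2^{-r}nL .$$
The left side equals $n\sum_j\mathbb E|X_j\cap H_j|/h_j$, which is at least $\gamma nL$. The first and last terms on the right are each at most $\gamma nL/4$. Therefore $640\,rC^2m\ge\gamma nL/2$. ∎

### 4.2 Integer-Valued Instances

The instances can be rounded by the standard device of adding a concave term. For any stack $f$ used above, define
$$\tilde f(X)=\lfloor n^4f(X)\rfloor+|X|(2n-|X|).$$
This function is monotone and vanishes on $\emptyset$. For distinct $u,u'\notin X$, consider
$$\tilde f(X\cup\{u\})+\tilde f(X\cup\{u'\})-\tilde f(X)-\tilde f(X\cup\{u,u'\}).$$
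The rounded term contributes at least $-2$ and the concave term contributes exactly $2$. So $\tilde f$ is submodular. Since $f\le b_{L+1}\le\tau_1s_L\le n/2$, its values are integers at most $n^5$.

A query to $\tilde f$ is answered by one query to $f$, and $f\le n^{-4}\tilde f\le f+n^{-2}$. Running an algorithm on the rounded functions changes the proofs as follows.

- In Theorem 1, $n^{-2}\le\tau_j\kappa_j$. The constant 3 in (7) becomes 4, which gives the same conclusion.
- In Theorem 2, the constant 4 in (8) becomes 5, which is still below 17. Moreover, the roundings of $f$ and $f^{(j)}$ can differ only where $f$ and $f^{(j)}$ do.
- In Theorem 3, the cost of every ordering changes by at most $1/n\le L/B$. The bound (10) becomes $22\rho L/B$, which is still at most $L/64$.

### 4.3 Matching Upper Bounds

**PF and estimation.** A step of stochastic greedy adds to the current set $S$ the best element of a uniformly random sample. Mirzasoleiman et al. [2015] prove that, with at least $(n/\kappa)\ln(1/\epsilon)$ samples, the expected gain of a step is at least $(1-\epsilon)(\mathrm{OPT}_\kappa-f(S))/\kappa$. After $\kappa$ steps this gives ratio $1-1/e-\epsilon$.

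For each scale $k$ of $\mathcal K$, run $\min\{n,2^{k+1}\}$ steps with $\lceil n2^{-k}\ln(1/\epsilon)\rceil$ samples per step. The prefixes of this run serve every budget of scale $k$. For fixed $\epsilon$, the total is $O(n\sigma(\mathcal K))$ queries.

For estimation with a fixed ratio $\alpha<1-1/e$, choose $\epsilon$ so that $\beta=1-1/e-\epsilon>\alpha$. Each run finds a value of at least $\alpha\,\mathrm{OPT}_\kappa$ with probability at least $\beta-\alpha$. The best value over a constant number of runs is therefore a valid estimate.

**Min-sum submodular cover.** If each element of an ordering has at least half of the largest marginal gain available at its turn, then the ordering is an 8-approximation. This is a special case of Theorem 1 of Happach et al. [2020].

Let $M=\max_uf(\{u\})$, and assume $M>0$. Make one pass over $U$ for each threshold $M,M/2,M/4,\dots$, ending with the first threshold that is at most $M/n^2$. In each pass, append every element whose marginal gain reaches the threshold. This takes $O(n\ln n)$ queries, and every appended element has at least half of the largest available gain.

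After the last pass, $f(U)-f(S)\le M/n$. An arbitrary completion of the ordering thus costs at most $M$ more than the greedy completion. Every ordering costs at least $f(U)\ge M$, so the result is a 9-approximation. Theorem 3 is therefore tight for every fixed $\rho\ge9$.
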